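\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb T}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title[Polynomial statistics in generalized urn models]
{Local limit theorems for polynomial statistics in generalized urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract. We study the point probabilities of $\sum_m f(\eta_m)$, where the $\eta_m$ are the frequencies in a generalized urn model with $n$ particles and $f$ is a fixed rational polynomial of degree $d\ge2$. The main example is the number of pairs of particles that share a cell. For log-concave cells satisfying a dispersion condition we prove local Edgeworth expansions of every order. The remainder is at most a constant times the Lyapunov ratio, provided this ratio is small, however heavily the cells are loaded. Sparse cells require a divisibility condition on $f$, which the number of pairs satisfies. A similar expansion holds in the Gaussian zone for $N$ equal cells with weights $w_k\sim wk^{-1-\alpha}$, $0\le\alpha<1$. If $\alpha>0$, $N\to\infty$ and $n\gg N^{1/\alpha}$, the statistic has a stable limit law, but the local limit theorem holds if and only if $n^{d-1}=o(N^{d/\alpha})$. For pairs in a random forest this is a threshold at $n\asymp N^4$. For samples from a fixed discrete distribution the local limit theorem holds if and only if the support is infinite. For permutations with about $\vartheta\ln n$ cycles it holds in variation, with a Poisson--Dirichlet functional as the limit.

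\bigskip
{\footnotesize\noindent\textbf{Keywords: Urn models, number of pairs, local limit theorem, Vinogradov's mean value theorem, random forests, random permutations.}

\medskip
\noindent\textbf{AMS Subject Classification: 60F05, 60C05, 62E20, 11L15.}}

\section{INTRODUCTION}

Most classical schemes of sampling and random allocation have a common description. One takes a finite or infinite sequence $\xi_1,\xi_2,\dots$ of independent non-negative integer random variables (r.v.s) with sum $\zeta$, and defines the frequencies $\eta_m$ by
\begin{equation}\label{gum}
\mathcal L(\eta_1,\eta_2,\dots)=\mathcal L(\xi_1,\xi_2,\dots\mid\zeta=n).
\end{equation}
This is the \emph{generalized urn model} (GUM); see Kolchin (1986) and Mirakhmedov (2026). We regard $\eta_m$ as the number of particles in cell $m$, and write $N$ for the number of cells when it is finite.

We consider the statistic $R=\sum_m f(\eta_m)$, where $f$ is a polynomial of degree $d\ge2$ with rational coefficients. The constant and linear terms of $f$ only shift $R$, and a constant factor only rescales it. So we always assume that
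\begin{equation}\label{poly}
f(x)=\sum_{j=d_0}^d f_j\binom xj,\qquad d_0\ge2,\quad f_j\in\mathbb Z,\quad \gcd_j f_j=1,\quad f_{d_0}\neq0,\quad f_d>0 .
\end{equation}
For $f(x)=\binom xd$ the r.v.\ $R$ counts $d$-fold coincidences. For $d=2$ it is the \emph{number of pairs}. Up to an affine change this is also Simpson's index, the sample homozygosity, and Pearson's statistic for equiprobable cells.

The question is when an integral limit theorem for $R$ also describes the individual probabilities $P\{R=k\}$. For the number of occupied cells in the multinomial scheme, Hwang and Janson (2008) showed that it is enough for the variance to diverge. Much less is known for polynomials. Pavlov and Cherepanova (2002) found limit distributions of the number of pairs in samples without replacement, in random forests and in permutations with $N$ cycles. Mirakhmedov, Jammalamadaka and Mohamed (2014) gave expansions for $\sum\eta_m^2$ in the multinomial scheme.

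The closest work is Mirakhmedov (2026). Its Theorem 3.4 is a local expansion whose remainder contains an unestimated integral $\bar\chi$ of the characteristic function (ch.f.). For the number of pairs, $\bar\chi$ is bounded there by applying the method of Mukhin (1991) to three neighbouring atoms of $\xi_m$. The resulting Theorems 5.21, 5.30 and 5.34 yield a local limit theorem only if the cell variance is bounded (sampling without replacement), only if $N^{2/3}\ll n\ll N^{12/11}$ (forests), and only if $n\ll N^{7/6}$ (permutations).

The difficulty is arithmetic. For a heavily loaded cell the ch.f.\ of $(\xi_m,f(\xi_m))$ is a Weyl sum, whose peaks at rational points do not decay as the load grows. A uniform bound for the product of $N$ such functions can therefore be no better than $e^{-CN}$, while the normalizing factor that it must offset grows with $n$. We estimate instead the measure of the set on which the product is large. Our results are as follows.

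\begin{enumerate}
\item For finitely or infinitely many unequal log-concave cells, under the dispersion and divisibility conditions of Theorem \ref{t1}, the integral $\bar\chi$ and all exponential terms can be deleted from the remainder once the Lyapunov ratio is small. For $d$-fold coincidences this covers the multinomial scheme with arbitrary probabilities.
\item For equal cells with weights $w_k\sim wk^{-1-\alpha}$, $0<\alpha<1$, and $N\to\infty$, we treat the Gaussian zone, the critical zone and the zone of a giant cell (Theorems \ref{t2} and \ref{t3}; the first again needs the divisibility condition for sparse cells). The last zone contains a threshold at which the local theorem breaks down although the integral theorem does not change. For pairs in a forest the local theorem holds for $N^{1/2}\ll n\ll N^4$ and fails from $n\asymp N^4$ on.
\item For samples from a fixed distribution the local theorem holds exactly when the support is infinite (Theorem \ref{t5}). Fixed distributions lie outside the general theorems of Mirakhmedov (2026); see Remark 3.2 there.
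\item For pairs in permutations the local theorem holds down to $N\asymp\ln n$, which includes the uniform random permutation (Theorem \ref{t7}).
\end{enumerate}

The main tools are Vinogradov's mean value theorem and the binomial descent that Daemen (2010) introduced for Waring's problem with almost equal summands. The link between local limit theorems and additive problems with a growing number of summands is classical; see Postnikov (1988). Unequal cells are handled by a two-cell estimate and an average over pairs of cells, in the manner of Hal\'asz (1977).

Section 2 constructs the expansion. The general results are stated in Section 3 and proved in Section 4. Section 5 treats particular models.

We use the following conventions. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $f$, on the order $r$ of the expansion and on the data in the hypotheses. We put $e(x)=e^{2\pi ix}$ and $\T=[-1/2,1/2]^2$. Further, $\|x\|$ is the distance from $x$ to $\mathbb Z$, $\Delta$ is the forward difference, and $\phi$ is the standard normal density. We say that $R$ \emph{obeys the local limit theorem} (LLT) with limit $Y$ if $Y$ has a density and, for some $a_n$ and $b_n\to\infty$,
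\begin{equation}\label{llt}
\sum_{k\in\mathbb Z}\bigl|P\{R=k\}-P\{\lfloor a_n+b_nY\rfloor=k\}\bigr|\to0 .
\end{equation}

\section{CONSTRUCTION OF THE LOCAL EXPANSION}

In this section $E\zeta=n$, and the series of moments below are assumed to converge. Set $U=\sum f(\xi_m)$, $\Lambda=EU$,
$$B^2=\sum_m\var\xi_m,\qquad \gamma=B^{-2}\sum_m\cov(f(\xi_m),\xi_m),$$
$$g_m=f(\xi_m)-Ef(\xi_m)-\gamma(\xi_m-E\xi_m),\qquad\sigma^2=\sum_mEg_m^2,$$
and assume $\sigma>0$. The vectors $Z_m=((\xi_m-E\xi_m)/B,\ g_m/\sigma)$ are centred, and their covariance matrices add up to $I$. Put
$$\rho_r=\sum_mE|Z_m|^r,\qquad \ell_m=E|Z_m|^2,\qquad \ell=\max_m\ell_m .$$
Thus $\rho_r$ is the Lyapunov ratio, $\sum\ell_m=2$, and $\ell\le\rho_r^{2/r}$.

Let $\Gamma_\nu(y)$ be the sum over $m$ of the $\nu$th cumulants of $\langle y,Z_m\rangle$, $y\in\mathbb R^2$. Define polynomials $P_j$ and $G_j$ by
$$\sum_{j\ge0}P_j(y)z^j=\exp\Big\{\sum_{\nu\ge3}\frac{i^\nu\Gamma_\nu(y)}{\nu!}z^{\nu-2}\Big\},$$
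$$\phi(0)\phi(u)G_j(u)=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-iuy_2-|y|^2/2}P_j(y)\,dy,$$
and let $\bar G_j=\int G_j(u)\phi(u)\,du$. For an integer $r\ge3$ put
$$W_r(u)=\phi(u)\sum_{j=0}^{r-3}[z^j]\,\frac{\sum_\nu G_\nu(u)z^\nu}{\sum_\nu\bar G_\nu z^\nu},\qquad
\nabla_r=\sup_{k\in\mathbb Z}\Big|\sigma P\{R=k\}-W_r\Big(\frac{k-\Lambda}\sigma\Big)\Big| .$$
This is the construction of Mirakhmedov (2026, Section 2), written for densities. It gives $W_3=\phi$ and
$$W_4(u)=\phi(u)\Big[1+\frac{u^3-3u}{6\sigma^3}\sum_mEg_m^3-\frac{u}{2\sigma B^2}\sum_mEg_m(\xi_m-E\xi_m)^2\Big].$$
(The signs and the factor $1/2$ differ from those printed in Section 5 of that paper.) By Scheff\'e's lemma, $\nabla_3\to0$ and $\sigma\to\infty$ imply the LLT with a normal limit.

For $\theta=(\tau,t)$ we use the notation
$$V(x)=(x,f(x)),\qquad\psi_m(\theta)=Ee(\langle\theta,V(\xi_m)\rangle),\qquad\Psi=\prod_m\psi_m .$$
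Let $\Sigma_m$ be the covariance matrix of $V(\xi_m)$, and put $q_m(\theta)=\langle\theta,\Sigma_m\theta\rangle$ and $q=\sum q_m$. The substitution $y=2\pi(B(\tau+\gamma t),\sigma t)$ gives
$$2\pi\langle\theta,V(\xi_m)-EV(\xi_m)\rangle=\langle y,Z_m\rangle,\qquad |y|^2=4\pi^2q(\theta).$$
Hence $q_m\le\ell_mq$, $\det\sum\Sigma_m=B^2\sigma^2$ and $\sigma^2=\min_\tau q(\tau,1)$.

\begin{lemma}\label{red}
Let $\rho\ge\rho_r$. Suppose that for $\theta\in\T$
\begin{equation}\label{I}
q(\theta)\ge c_0\rho^{-2/r}|\theta|^2,\qquad|\Psi(\theta)|\le\exp\{-c_0\min(q(\theta),\rho^{-2/r})\},
\end{equation}
and that
\begin{equation}\label{II}
B\sigma\int_\T|\Psi(\theta)|^{1/2}d\theta\le C_0,\qquad B\int_{-1/2}^{1/2}|\Psi(\tau,0)|^{1/2}d\tau\le C_0 .
\end{equation}
Then $\nabla_r\le C\rho$ whenever $\rho\le c$, where $c,C$ depend only on $r,c_0,C_0$.
\end{lemma}

\textbf{Proof.} Let $T=\rho^{-1/(3r)}$. For $|y|\le T$ we have $|y|^2\ell\le1$, so Taylor's formula gives
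$$\sum_m\ln Ee^{i\langle y,Z_m\rangle}=-\frac{|y|^2}2+\sum_{\nu=3}^{r-1}\frac{i^\nu\Gamma_\nu(y)}{\nu!}+O(\rho|y|^r).$$
By H\"older's inequality $\rho_\nu\le2\rho^{(\nu-2)/(r-2)}$ for $3\le\nu\le r$. Thus $|\Gamma_\nu(y)|\le Cv^{\nu-2}$, where $v=\rho^{1/(r-2)}(1+|y|)^3\le8$. Exponentiating, we get
$$\prod_mEe^{i\langle y,Z_m\rangle}=e^{-|y|^2/2}\Big(\sum_{j\le r-3}P_j(y)+O\big(\rho(1+|y|)^{3r}\big)\Big).$$
The coefficients of $P_j$, and hence of $G_j$, are $O(\rho^{j/(r-2)})$.

By \eqref{I} the ellipse $|y|\le T$ lies in $\T$ when $\rho$ is small, and $|\Psi|^{1/2}\le e^{-cT^2}\le C\rho$ on the rest of $\T$. Fourier inversion and \eqref{II} now give, with $u=(k-\Lambda)/\sigma$,
$$B\sigma P\{\zeta=n,\,U=k\}=\phi(0)\phi(u)\sum_{j\le r-3}G_j(u)+O(\rho),$$
$$BP\{\zeta=n\}=\phi(0)\sum_{j\le r-3}\bar G_j+O(\rho).$$
Dividing the first relation by the second proves the lemma.\qed

\section{THE GENERAL RESULTS}

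Our first class of models may have infinitely many unequal cells.

\medskip
\textbf{Condition (LC).} We have $E\zeta=n$. Every $\xi_m$ is non-degenerate and has a log-concave distribution on an interval of integers. For a constant $A\ge1$ and all $m$,
\begin{equation}\label{disp}
\max\big(E\xi_m,\ -\ln P\{\xi_m=0\}\big)\le A\var\xi_m .
\end{equation}

All Poisson laws, and all negative binomial laws with shape parameter at least $1$, satisfy this with $A=1$. All binomial laws with success probability at most $1/2$ satisfy it with $A=4$.

\begin{theorem}\label{t1}
Let (LC) hold and $\sigma>0$. Assume that either $|f_{d_0}|=1$, or $P\{\xi_m\ge d\}\ge1/A$ for all $m$. For every integer $r\ge3$ there are constants $c,C$, depending only on $f$, $A$ and $r$, such that
$$\nabla_r\le C\rho_r\qquad\text{whenever }\rho_r\le c .$$
Moreover $\rho_r\le C(\ell+\sigma^{-2})^{(r-2)/2}$. In particular, the normal LLT holds if $\sigma\to\infty$ and $\ell\to0$.
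\end{theorem}

\textbf{Remark 3.1.} Each kind of hypothesis is needed. If $|f_{d_0}|>1$, take $N$ Poisson cells of mean $\lambda$ with $N\lambda^{d_0}\to\infty$ and $N\lambda^{d_0+1}\to0$. Then $f_{d_0}$ divides $R$ with probability tending to one. Log-concavity without \eqref{disp} is not enough: if half of the $\xi_m$ are uniform on $\{0,1\}$ and half on $\{2,3\}$, the number of pairs has a fixed parity. Finally, for pairs in two equal Poisson cells $\rho_r$ stays bounded while $\nabla_r\asymp\sqrt n$, so $\rho_r$ must be small.

\medskip
The second class contains random forests and random permutations.

\medskip
\textbf{Condition (PW).} There are $N$ cells, and a configuration $(k_1,\dots,k_N)$ with sum $n$ has probability proportional to $\prod w_{k_m}$. The weights $w_k$, $k\ge0$, are fixed and positive, and $w_k\sim wk^{-1-\alpha}$ with $w>0$ and $0\le\alpha<1$.

\medskip
This is the GUM generated by
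\begin{equation}\label{tilt}
P\{\xi_m=k\}=w_ke^{-k/L}/\mathcal Z,
\end{equation}
where $L>0$ is arbitrary and $\mathcal Z$ is the normalizing sum. In the next theorem $L$ is chosen so that $E\xi_m=\mu:=n/N$, and
$$K=\begin{cases}N\mu^{d_0},&\mu\le1,\\ N\mu^{-\alpha/(1-\alpha)},&\mu>1,\ \alpha>0,\\ N/\ln(e\mu),&\mu>1,\ \alpha=0.\end{cases}$$

\begin{theorem}\label{t2}
Let (PW) hold, and assume that either $|f_{d_0}|=1$ or $\mu\ge1/A$. For every integer $r\ge3$ there is a constant $C$, depending only on $f$, $(w_k)$, $A$ and $r$, such that $\sigma^2\ge K/C$ and
$$\nabla_r\le CK^{-(r-2)/2}\qquad\text{whenever }K\ge C .$$
\end{theorem}

Now let $0<\alpha<1$. The zone $K\to\infty$ ends at $n\asymp N^{1/\alpha}$. To go beyond it, normalize the weights by $\sum w_k=1$. Let $J_1,J_2,\dots$ be the points of a Poisson process on $(0,\infty)$ with intensity $wx^{-1-\alpha}dx$, and put
$$X=\sum_iJ_i,\qquad Y=\frac{f_d}{d!}\sum_iJ_i^d .$$
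The r.v.\ $X$ is positive and stable. Its density $h_1$ is bounded, uniformly continuous, and positive on $(0,\infty)$.

\begin{theorem}\label{t3}
Let (PW) hold with $0<\alpha<1$, let $N\to\infty$, and put $L=N^{1/\alpha}$. The vector $(X,Y)$ has a bounded uniformly continuous density $h$.

(i) If $n/L\to x\in(0,\infty)$, then the LLT holds and
$$\sup_k\Big|L^dP\{R=k\}-\frac{h(x,k/L^d)}{h_1(x)}\Big|\to0 .$$

(ii) Let $n/L\to\infty$ and $\Omega=f(n)-f(n-1)$. Then $(f(n)-R)/(\Omega L)$ converges in law to $X$. If $\Omega/L^d\to\kappa\in[0,\infty]$, then
\begin{equation}\label{defect}
\sum_k\bigl|P\{R=k\}-P\{\lfloor f(n)-\Omega LX\rfloor=k\}\bigr|\to\mathcal D(\kappa),
\end{equation}
where $\mathcal D(0)=0$, $\mathcal D(\infty)=2$, and for $0<\kappa<\infty$
$$\mathcal D(\kappa)=\int_0^\infty\!\!\int_0^1\Big|\kappa\sum_{l\in\mathbb Z}h\big(x,\kappa(u+l)\big)-h_1(x)\Big|\,du\,dx>0 .$$

(iii) If $n/L\to\infty$, then $R$ obeys the LLT, with some normalization and some limit, if and only if $n^{d-1}=o(N^{d/\alpha})$.
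\end{theorem}

\textbf{Remark 3.2.} In (ii) one cell holds almost all the particles. Removing a particle from it changes $R$ by about $\Omega$. The other cells contribute a term of order $L^d$, which evens out these gaps only when $\Omega=o(L^d)$.

\section{PROOFS OF THE GENERAL RESULTS}

We start with two lemmas on exponential sums over an interval $a\le x<a+L$, where $a\ge0$ and $L\ge1$ are integers. Put $F_j=\Delta^jf(a)$. By Newton's formula
\begin{equation}\label{newton}
\langle\theta,V(a+y)-V(a)\rangle=\sum_{j=1}^d\beta_j\binom yj,\qquad\beta_1=\tau+tF_1,\quad\beta_j=tF_j\ \ (j\ge2).
\end{equation}
The $F_j$ are integers, $F_d=f_d$, and $|F_j|\le C(1+a)^{d-j}$. For $a\ge C$ we have $F_j\asymp a^{d-j}$. Also $\gcd(F_2,\dots,F_d)=1$, because these numbers arise from $\Delta^2f(0),\dots,\Delta^df(0)$ by a unitriangular integer matrix. It follows that
\begin{equation}\label{D}
D(\theta):=L^2(\tau+tF_1)^2+L^4(a+L)^{2d-4}t^2\asymp\sum_{j=1}^dL^{2j}\beta_j^2 .
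\end{equation}

\begin{lemma}\label{gap}
Let $L\ge d+1$ and $a\le A_1L^2$. Then $D(\theta)\ge c|\theta|^2$, and for $\theta\in\T$
$$1-\Big|\frac1L\sum_{a\le x<a+L}e(\langle\theta,V(x)\rangle)\Big|\ge c\min(1,D(\theta)),$$
where $c$ depends only on $f$ and $A_1$.
\end{lemma}

\textbf{Proof.} The first claim holds because $|F_1|\le CL^2(a+L)^{d-2}$.

Let $P(y)=\sum_{j=0}^d\beta_j\binom yj$, with $\beta_0$ chosen so that $\sum_{0\le y<L}e(P(y))\ge0$. Put $\delta=(L^{-1}\sum_{0\le y<L}\|P(y)\|^2)^{1/2}$. The left side of the second claim is at least $8\delta^2$. So it suffices to prove $D\le C\delta^2$ when $\delta$ is below a small constant.

Let $H=\max(1,\lfloor L/2d\rfloor)$ and $1\le h_1,\dots,h_d\le H$. The $d$-fold difference of $P$ with steps $h_1,\dots,h_d$ equals $\beta_dh_1\cdots h_d$ at every point $y$. Average over $0\le y<L-dH$. As $L-dH\ge L/(d+1)$, we get $\|\beta_dh_1\cdots h_d\|\le C\delta$.

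If $\|h\beta\|\le\varepsilon<1/3$ for $h=1,\dots,H$, then induction on $h$ gives $h\|\beta\|\le\varepsilon$, so $\|\beta\|\le\varepsilon/H$. Using this $d$ times we obtain $L^d\|\beta_d\|\le C\delta$. Deleting the term $\beta_d\binom yd$ from $P$ increases $\delta$ by at most $L^d\|\beta_d\|$. We may therefore repeat the argument in lower degrees, and
\begin{equation}\label{mod1}
L^j\|\beta_j\|\le C\delta,\qquad1\le j\le d .
\end{equation}

It remains to replace $\|\beta_j\|$ by $|\beta_j|$. Write $t=u/f_d+t'$, where $u$ is the integer nearest to $tf_d$. We claim that for $j=d,d-1,\dots,2$
$$f_d\mid uF_j\quad\text{and}\quad|t'F_j|=\|\beta_j\| .$$
This is clear for $j=d$. Suppose it holds for all indices from $j$ to $d$, where $j\ge2$. Since $a\le A_1L^2$, we have $|F_{j-1}|\le CL^2\max_{i\ge j}|F_i|$, and \eqref{mod1} gives
\begin{equation}\label{step}
|t'F_{j-1}|\le C\delta .
\end{equation}
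If $j\ge3$, then $\|uF_{j-1}/f_d\|\le C\delta<1/f_d$, which proves the claim for $j-1$.

As $\gcd(F_2,\dots,F_d)=1$, we conclude that $f_d\mid u$. Since $|t|\le1/2$ and $t'$ is small, $u=0$. Hence $|\beta_j|=\|\beta_j\|$ for $j\ge2$. By \eqref{step} with $j=2$ we have $|\beta_1|\le3/4$, so $|\beta_1|\le3\|\beta_1\|$. Now \eqref{D} and \eqref{mod1} give $D\le C\delta^2$.\qed

\medskip
Fix $s=4d^2$. We use Vinogradov's mean value theorem in the following form: the system
\begin{equation}\label{vin}
\sum_{i=1}^s(-1)^iy_i^j=0\quad(1\le j\le d),\qquad0\le y_i<L,
\end{equation}
has at most $CL^{s-d(d+1)/2}$ integer solutions. For $d\ge3$ this is contained in Wooley (2019, Corollary 1.3). The case $d=2$ follows from the cubic case of that corollary, with $16$ variables, by summing over the $O(L^3)$ values of $\sum(-1)^iy_i^3$.

The next lemma is a version of the descent of Daemen (2010) with one additional linear equation; compare Wei and Wooley (2015, Lemma 3.1).

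\begin{lemma}\label{mean}
For all $a\ge0$, $L\ge1$ and complex numbers $z_x$ with $|z_x|\le1$,
$$\int_\T\Big|\frac1L\sum_{a\le x<a+L}z_xe(\langle\theta,V(x)\rangle)\Big|^sd\theta\le\frac{C}{L^3\min(a+L,L^3)^{d-2}} .$$
\end{lemma}

\textbf{Proof.} For $0\le y_1,\dots,y_s<L$ put $h_j=\sum_i(-1)^i\binom{y_i}j$, so that $|h_j|\le sL^j$. By orthogonality and \eqref{newton}, $L^s$ times the integral is at most the number of tuples with
$$h_1=0,\qquad F_2h_2+\dots+F_dh_d=0 .$$
By the Cauchy--Schwarz inequality no value of $(h_1,\dots,h_d)$ is taken more often than zero, and zero is taken exactly on the solutions of \eqref{vin}.

We count the admissible $(h_2,\dots,h_d)$. Let $2\le j\le d-1$ and let $h_2,\dots,h_{j-1}$ be given. If $a\ge C_1L$ with $C_1$ large, the equation determines $F_jh_j$ up to $O(a^{d-j-1}L^{j+1})$. Then $h_j$ has at most $1+CL^{j+1}/a$ values. If $a<C_1L$, it has at most $CL^j$ values. In both cases the number is at most $CL^{j+1}/\min(a+L,L^3)$. Finally $h_d$ is determined by the others. Since $3+\dots+d=d(d+1)/2-3$, the lemma follows.\qed

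\medskip
Consider one cell, with $p(k)=P\{\xi_m=k\}$. We call it \emph{wide} if there are integers $L\ge d+1$ and $0\le a\le CL^2$ such that
\begin{equation}\label{W}
p(k)\ge\frac cL\quad(a\le k<a+L),\qquad p(k)\le\frac CLe^{-c|k-a|/L}\quad(k\ge0).
\end{equation}
We call it \emph{narrow} if $|f_{d_0}|=1$ and
\begin{equation}\label{N}
p(0)\ge c,\qquad p(k+j)\le Cp(k)e^{-cj}\quad(k,j\ge0).
\end{equation}
If \eqref{N} holds and $P\{\xi_m\ge d\}\ge c$, then $p(0),\dots,p(d)$ are bounded below. Such a cell is wide, with $a=0$ and $L=d+1$.

\begin{lemma}\label{types}
Under the hypotheses of Theorem \ref{t1} every cell is wide or narrow, with constants depending only on $f$ and $A$. Under (LC) alone, every cell with sufficiently large variance is wide.
\end{lemma}

\textbf{Proof.} Let $k^*$ be a mode, $p^*=p(k^*)$ and $J=\lceil e/p^*\rceil$. Unimodality gives $p(k^*\pm J)\le1/J\le p^*/e$. Log-concavity then gives $p(k)\le p^*e^{1-|k-k^*|/J}$ for all $k$. Hence the points with $p(k)<\delta p^*$ carry mass at most $C\sqrt\delta\le1/2$, for a small absolute constant $\delta$.

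The remaining points form an interval $[a,a+L)$ containing $k^*$, with $1/2\le Lp^*\le1/\delta$. Thus \eqref{W} holds and $\var\xi_m\le CL^2$. By \eqref{disp}, $a\le2E\xi_m\le CL^2$. If $L\ge d+1$, the cell is wide.

Otherwise $a$ and $\var\xi_m$ are bounded. Then $p(j)\le Ce^{-cj}$, and $p(0)\ge c$ by \eqref{disp}. Since $p(k+j)p(0)\le p(k)p(j)$, we get \eqref{N}. The cell is now narrow or wide, according to which alternative of Theorem \ref{t1} holds.\qed

\begin{lemma}\label{one}
Let cell $m$ be wide or narrow. Then:

(i) $|\psi_m(\theta)|\le\exp\{-c\min(1,q_m(\theta))\}$ on $\T$.

(ii) $E|\langle\theta,V(\xi_m)-EV(\xi_m)\rangle|^r\le Cq_m(\theta)\,(q_m(\theta)+|\theta|^2)^{r/2-1}$ on $\mathbb R^2$, for $r\ge2$.

(iii) If the cell is wide, $q_m(\theta)\ge c|\theta|^2$. If it is narrow, $q_m(\theta)\asymp p(1)\tau^2+p(d_0)t^2$ and $p(d_0)\le Cp(1)$.

(iv) For real $x\ge s$,
$$\int_\T|\psi_m|^xd\theta\le\frac C{\sqrt{\det(I+x\Sigma_m)}},\qquad\int_{-1/2}^{1/2}|\psi_m(\tau,0)|^xd\tau\le\frac C{\sqrt{x\var\xi_m}} .$$
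\end{lemma}

\textbf{Proof.} We use the inequality $1-|\psi_m|^2\le4\pi^2q_m$ and the bound
\begin{equation}\label{gauss}
\int_\T e^{-cxq_m}d\theta\le C\int_{\mathbb R^2}e^{-c(xq_m+|\theta|^2)}d\theta\le C\det(I+x\Sigma_m)^{-1/2}.
\end{equation}

Let the cell be narrow. By \eqref{N} we have $p(d_0)\le Cp(1)$ and
$$E|\langle\theta,V(\xi_m)\rangle|^r\le C\big(p(1)|\tau|^r+p(d_0)|t|^r\big).$$
The pairs of atoms $\{0,1\}$ and $\{0,d_0\}$ give, on $\T$,
$$1-|\psi_m|^2\ge c\big(p(1)\|\tau\|^2+p(d_0)\|d_0\tau+f_{d_0}t\|^2\big)\ge c\big(p(1)\tau^2+p(d_0)t^2\big).$$
This proves (ii) and (iii), and also $|\psi_m|\le e^{-cq_m}$ on $\T$. Parts (i) and (iv) follow.

Let the cell be wide. By \eqref{newton}, \eqref{D} and \eqref{W}, the moment in (ii) is at most $CD^{r/2}$. The law of $\xi_m$ contains the uniform law on $[a,a+L)$ with weight $c$, so Lemma \ref{gap} gives $1-|\psi_m|\ge c\min(1,D)$ on $\T$. Taking $\theta$ small we see that $q_m\ge cD$. Hence $q_m\asymp D$, which proves (i)--(iii) and shows that $\det\Sigma_m\asymp L^6(a+L)^{2d-4}$.

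Split the sum defining $\psi_m$ into blocks $[jL,(j+1)L)$, $j\ge0$, and let block $j_0$ contain $a$. On block $j$ we have $p(k)\le CL^{-1}e^{-c|j-j_0|}$. Also $\min((j+1)L,L^3)\ge c(a+L)/(1+|j-j_0|)$. Minkowski's inequality and Lemma \ref{mean} give
$$\int_\T|\psi_m|^sd\theta\le CL^{-3}(a+L)^{2-d}\le C(\det\Sigma_m)^{-1/2}.$$
By (i), the set $\{q_m\ge1\}$ therefore contributes at most $Ce^{-cx}(\det\Sigma_m)^{-1/2}$ to $\int_\T|\psi_m|^x$. This is within the required bound, because $I+x\Sigma_m\le Cx\Sigma_m$. The set $\{q_m<1\}$ is covered by \eqref{gauss}. The second bound in (iv) follows in the same way from $\int|\psi_m(\tau,0)|^2d\tau\le\max_kp(k)\le C/L$.\qed

\medskip
The ellipses $\{q_m\le1\}$ of different cells can be thin and can point in different directions. So a bound for one cell at a time does not give \eqref{II}. A bound for two cells does.

\begin{lemma}\label{two}
Let each of the cells $j,m$ be wide or narrow, where $j=m$ is allowed. For real $x,x'\ge2s$,
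$$\int_\T|\psi_j|^x|\psi_m|^{x'}d\theta\le C\det(x\Sigma_j+x'\Sigma_m)^{-1/2}.$$
\end{lemma}

\textbf{Proof.} Rounding down, we may assume that $x$ and $x'$ are multiples of $4$. Then $|\psi_j|^{x/2}$ is the ch.f.\ of a sum $S$ of $x/4$ independent symmetrized copies of $V(\xi_j)$. Put $H=I+x\Sigma_j$ and $|z|_H=|H^{-1/2}z|$. By Lemma \ref{one}(iv), every atom of $S$ is at most $C(\det H)^{-1/2}$. By Lemma \ref{one}(ii),
$$E\langle\theta,S\rangle^4\le C\big(x^2q_j^2+xq_j(q_j+|\theta|^2)\big)\le C\langle\theta,H\theta\rangle^2,$$
so $E|S|_H^4\le C$.

Let $\nu$ be the law of the sum of two independent copies of $S$. Its ch.f.\ is $|\psi_j|^x$. If the sum equals $z$, then one summand has $H$-norm at least $|z|_H/2$. Hence
$$\nu(z)\le C(\det H)^{-1/2}(1+|z|_H^2)^{-2}.$$
Define $H'$ and $\nu'$ in the same way from $m$ and $x'$, and put $M=H^{-1}+H'^{-1}$. By Parseval's identity the integral equals
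$$\sum_{z\in\mathbb Z^2}\nu(z)\nu'(z)\le\frac C{\sqrt{\det H\det H'}}\sum_{z\in\mathbb Z^2}(1+\langle z,Mz\rangle)^{-2}.$$
Since $M\le2I$, the last sum is at most a constant times the corresponding integral, which is $\pi(\det M)^{-1/2}$. It remains to note that $HMH'=H+H'\ge x\Sigma_j+x'\Sigma_m$.\qed

\medskip
\textbf{Proof of Theorem \ref{t1}.} We use only that $E\zeta=n$ and that every cell is wide or narrow. A wide cell has $E\xi_m\ge c$, and each moment of a narrow cell is $O(E\xi_m)$. So all the series of Section 2 converge.

\emph{Step 1: condition \eqref{I} with $\rho=\rho_r$.} If some cell $m$ is wide, then $c|\theta|^2\le q_m\le\ell q$. If all cells are narrow, Lemma \ref{one}(iii) gives $q(\theta)\ge c\,q(0,1)|\theta|^2$. In both cases
\begin{equation}\label{small}
|\theta|^2\le C\big(\ell+1/q(0,1)\big)\,q(\theta).
\end{equation}
As $q(0,1)\ge\sigma^2$, summing Lemma \ref{one}(ii) over $m$ gives $\rho_r\le C(\ell+\sigma^{-2})^{r/2-1}$.

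From now on let $\rho_r\le c$. By symmetrization, an integer r.v.\ has variance at most $2^r$ times its $r$th absolute central moment. Applied to the $f(\xi_m)$, this gives $q(0,1)\le2^rq(0,1)^{r/2}\rho_r$, so $1/q(0,1)\le C\rho_r^{2/r}$. Thus \eqref{small} yields the first part of \eqref{I}. The second part follows from Lemma \ref{one}(i), because $q_m\le\ell q$ implies $\sum_m\min(1,q_m)\ge\min(q,1/\ell)$.

\emph{Step 2: condition \eqref{II}.} The matrices $S_m=\ell_m^{-1}\cov Z_m$ are non-negative definite and have trace $1$. Therefore
$$1-\operatorname{tr}(S_jS_m)\le\det(S_j+S_m)\le1 .$$
Choose $j$ and $m$ independently, each index $i$ having probability $\ell_i/2$. The mean of $S_m$ is then $I/2$, so the mean of $\det(S_j+S_m)$ is at least $1/2$. Hence the set $\mathcal G$ of pairs with $\det(S_j+S_m)\ge1/4$ has probability $\varpi\ge1/3$.

For $(j,m)\in\mathcal G$ put $v_{jm}=\ell_j\ell_m/(4\varpi)$. These weights add up to $1$. Put $x_m=1/(6\ell_m)$. Since $\ell\le\rho_r^{2/r}$ is small, $x_m\ge2s$. In the product below the total exponent of $|\psi_m|$ is at most $x_m\ell_m/\varpi\le1/2$. By the inequality of the means,
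$$|\Psi|^{1/2}\le\prod_{\mathcal G}\big(|\psi_j|^{x_j}|\psi_m|^{x_m}\big)^{v_{jm}}\le\sum_{\mathcal G}v_{jm}|\psi_j|^{x_j}|\psi_m|^{x_m}.$$
For $(j,m)\in\mathcal G$ we have
$$\det(x_j\Sigma_j+x_m\Sigma_m)=\frac{B^2\sigma^2}{36}\det(S_j+S_m)\ge\frac{B^2\sigma^2}{144}.$$
Lemma \ref{two} now gives the first part of \eqref{II}.

For the second part put $v_m=B^{-2}\var\xi_m\le\ell$. Then $|\Psi|^{1/2}\le\sum_mv_m|\psi_m|^{1/(2v_m)}$, and Lemma \ref{one}(iv) applies. Lemma \ref{red} completes the proof.\qed

\medskip
\textbf{Proof of Theorem \ref{t2}.} We drop the index $m$, so that $\Psi=\psi^N$.

Suppose first that $L<d+1$. Then \eqref{N} holds, $\mu$ is bounded, and $p(k)\asymp\mu^k$ for $k\le d$. The cells are narrow if $|f_{d_0}|=1$ and wide if $\mu\ge1/A$. In both cases $\sigma^2\asymp K$ and $\ell=2/N\le C/K$, so the preceding proof applies.

Now let $L\ge d+1$ and $\varepsilon=L^{-\alpha}/\mathcal Z$. Here $\mathcal Z\asymp1$ if $\alpha>0$, and $\mathcal Z\asymp\ln L$ if $\alpha=0$. We have $E\xi^j\asymp\varepsilon L^j$ for $j\ge1$. The case $j=1$ shows that $N\varepsilon\asymp K$. Also $p(k)\ge c\varepsilon/L$ for $0\le k\le L$. Put $D=L^2\tau^2+L^{2d}t^2$. Lemma \ref{gap} with $a=0$, and the moment bounds, give
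$$1-|\psi|\ge c\varepsilon\min(1,D)\ \text{ on }\T,\qquad E|\langle\theta,V(\xi)\rangle|^j\le C\varepsilon D^{j/2}\quad(2\le j\le r).$$
Hence $q\asymp KD$, $B^2\asymp KL^2$, $\sigma^2\asymp KL^{2d}$ and $\rho_r\le\rho:=CK^{1-r/2}$. Condition \eqref{I} follows. Moreover
$$\int_\T|\psi|^{N/2}d\theta\le\frac C{KL^{d+1}}+e^{-cK}\int_\T|\psi|^{N/4}d\theta .$$
So the first part of \eqref{II} holds once we show that
\begin{equation}\label{goal}
\int_\T|\psi|^{N/4}d\theta\le CL^{-d-1}.
\end{equation}

For an integer $M\ge1$ let $\psi^{(M)}(\theta)=\sum_{k\ge M}p(k)e(\langle\theta,V(k)\rangle)$. Split this sum into blocks $[2^iM,2^{i+1}M)$ and apply Lemma \ref{mean} to each. By Minkowski's inequality,
\begin{equation}\label{tail}
\int_\T|\psi^{(M)}|^sd\theta\le C\big(M^{-\alpha}/\mathcal Z\big)^sM^{-d-1}.
\end{equation}
Let $M\le L$. Then $P\{\xi\ge M\}\ge cM^{-\alpha}/\mathcal Z$, and also $P\{\xi\ge M\}\ge c\varepsilon\ln(2L/M)$. By Chebyshev's inequality, $|\psi^{(M)}|\le\frac12P\{\xi\ge M\}$ outside a set of measure $CM^{-d-1}$. Outside that set $|\psi|\le1-\frac12P\{\xi\ge M\}$, and so, for large $K$,
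$$|\psi|^{N/4}\le(M/2L)^{cK}\le(M/L)^{d+2}.$$
Letting $M$ run through the powers of $2$ not exceeding $L$, we obtain
$$\int_\T|\psi|^{N/4}d\theta\le L^{-d-2}+C\sum_MM^{-d-1}(2M/L)^{d+2}\le CL^{-d-1}.$$
This is \eqref{goal}.

On the line $t=0$, Parseval's identity gives \eqref{tail} with $M^{-1}$ in place of $M^{-d-1}$. The same argument then proves the second part of \eqref{II}. Lemma \ref{red} completes the proof.\qed

\medskip
\textbf{Proof of Theorem \ref{t3}.} We now generate the model by $P\{\xi_m=k\}=w_k$. For $k<M$ we have $w_k\ge cM^{-1-\alpha}$. So for each integer $M\ge d+1$ Lemma \ref{gap} gives
$$1-|\psi(\theta)|\ge cM^{-\alpha}\min(1,M^2\tau^2+M^{2d}t^2),\qquad\theta\in\T .$$
Taking $M=\lceil2(d+1)/(|\tau|+|t|^{1/d})\rceil$ we get $|\psi|^N\le\exp\{-cN(|\tau|+|t|^{1/d})^\alpha\}$. On the other hand,
$$N\big(\psi(\tau/L,t/L^d)-1\big)\to w\int_0^\infty\big(e(\tau x+tf_dx^d/d!)-1\big)x^{-1-\alpha}dx,$$
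and the right side is the logarithm of the ch.f.\ of $(X,Y)$. By dominated convergence and Fourier inversion, the density $h$ exists, is bounded and uniformly continuous, and
\begin{equation}\label{biv}
\sup_{j,k}\big|L^{d+1}P\{\zeta=j,\,U=k\}-h(j/L,k/L^d)\big|\to0 .
\end{equation}
(Local theorems of this kind are due to Doney (1991).) In the same way $LP\{\zeta=j\}-h_1(j/L)\to0$ uniformly. Note that $h(x,y)=0$ unless $0\le y\le f_dx^d/d!$.

\emph{Part (i).} Division gives the uniform estimate. It implies the LLT because $|R|\le Cn^d=O(L^d)$.

\emph{Part (ii).} We use the local large deviation theorem of Doney (1997, Theorem A); see also Berger (2019, Theorem 2.4). Under our assumptions it states that $P\{\zeta=n\}\sim Nw_n$ when $N\to\infty$ and $n/L\to\infty$.

Let $(\zeta',U')$ be the sums over $N-1$ cells. They also satisfy \eqref{biv}. At most one cell can hold more than $n/2$ particles, so
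$$P\{\zeta=n,\,U=k\}\ge N\sum_{j<n/2}w_{n-j}P\{\zeta'=j,\ U'=k-f(n-j)\}.$$
The r.v.s $\zeta'/L$ are tight, and $w_{n-j}/w_n\to1$ uniformly for $j=O(L)$. Hence the laws of $R$ and of
$$R'=f(n-\zeta')+U'$$
differ by $o(1)$ in variation. This is the familiar principle of one big jump; see Armend\'ariz and Loulakis (2011). Uniformly for $j=O(L)$ we have
\begin{equation}\label{spacing}
f(n-j+1)-f(n-j)\sim\Omega .
\end{equation}
Also $U'/L^d$ is tight and $L^d=o(\Omega L)$. The convergence in law follows.

Write $Q(k)=P\{\lfloor f(n)-\Omega LX\rfloor=k\}$, so that $Q(k)\le C/(\Omega L)$. Suppose $\kappa=\infty$. For large fixed $M$, the set $\{f(n-j)+i:0\le j\le ML,\ |i|\le ML^d\}$ carries almost all the mass of $R'$. It has $O(L^{d+1})=o(\Omega L)$ points, so its $Q$-mass tends to $0$. This gives $\mathcal D(\infty)=2$.

Suppose $\kappa<\infty$, and put $\kappa_n=\Omega/L^d$. For $H\in L^1((0,\infty)\times\mathbb R)$ define
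$$\Pi_\kappa H(x,u)=\kappa\sum_{l\in\mathbb Z}H(x,\kappa(u+l))\quad(\kappa>0),\qquad\Pi_0H(x,u)=\int H(x,y)\,dy .$$
Each $\Pi_\kappa$ is a contraction into $L^1((0,\infty)\times(0,1))$. Let $H$ be continuous with compact support in $(0,\infty)\times\mathbb R$, and put
$$\nu_H(k)=L^{-d-1}\sum_jH\Big(\frac jL,\frac{k-f(n-j)}{L^d}\Big).$$
This is the image of the measure $L^{-d-1}H(j/L,i/L^d)$ under the map $(j,i)\mapsto f(n-j)+i$. By \eqref{biv} and Scheff\'e's lemma,
\begin{equation}\label{approx}
\limsup\sum_k|P\{R=k\}-\nu_H(k)|\le\|h-H\|_{L^1}.
\end{equation}

Fix $M$ so that $H(x,y)=0$ for $x\ge M-1$. Every $k$ with $f(n-\lfloor ML\rfloor)\le k<f(n)$ can be written uniquely as
$$k=f(n-j)+i,\qquad1\le j\le ML,\quad0\le i<f(n-j+1)-f(n-j).$$
By \eqref{spacing}, $\Omega LQ(k)=h_1(j/L)+o(1)$ uniformly in such $k$. Also
$$\Omega L\,\nu_H(k)=\kappa_n\sum_lH\Big(\frac{j+l}L,\,y_l\Big),\qquad y_l=\frac{k-f(n-j-l)}{L^d}.$$
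Here $y_0=\kappa_ni/\Omega$ and $y_{l+1}-y_l\sim\kappa_n$ uniformly. So only the indices $|l|\le C(1+1/\kappa_n)=o(L)$ contribute, and the first argument of $H$ may be replaced by $j/L$. What remains is a Riemann sum if $\kappa=0$, and a sum of boundedly many terms if $\kappa>0$. In both cases, uniformly,
$$\Omega L\,\nu_H(k)=\Pi_\kappa H(j/L,\,i/\Omega)+o(1).$$
On all other $k$ the measure $\nu_H$ eventually vanishes, and their $Q$-mass tends to $P\{X>M\}$. Summing over $i$ and $j$ we obtain
$$\sum_k|\nu_H(k)-Q(k)|\to\|\Pi_\kappa H-h_1\|_{L^1}.$$
Let $H\to h$ in $L^1$. By \eqref{approx}, the limit in \eqref{defect} exists and equals $\|\Pi_\kappa h-h_1\|_{L^1}$.

For $\kappa=0$ this is zero. For $\kappa>0$ we have $\Pi_\kappa h(x,u)=0$ whenever $f_dx^d/d!<\kappa/2$ and $1/2<u<1$, whereas $h_1(x)>0$. Thus $\mathcal D(\kappa)>0$.

\emph{Part (iii).} Since $\Omega\asymp n^{d-1}$, the condition means that $\kappa_n\to0$. It is sufficient by (ii). Conversely, let \eqref{llt} hold with a limit $Y'$. By the convergence of types, $(a_n-f(n))/(\Omega L)\to a$ and $b_n/(\Omega L)\to b>0$, where $a+bY'$ has the law of $-X$. Affine changes of variable act continuously on $L^1$, so the left side of \eqref{defect} tends to $0$. By (ii), the only limit point of $\kappa_n$ in $[0,\infty]$ is $0$.\qed

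\section{APPLICATIONS}

\subsection{Multinomial schemes with finitely or infinitely many cells}

Let $n$ particles choose cells independently, cell $m$ having probability $p_m>0$. Then $\xi_m$ is Poisson with mean $\lambda_m=np_m$, and (LC) holds with $A=1$. So Theorem \ref{t1} applies to the number of $d$-fold coincidences for every $n$ and every $(p_m)$, with constants depending only on $d$ and $r$.

\medskip
\textbf{Example 5.1.1.} Let $R$ be the number of pairs, and put $\bar p=\sum p_m^2$. Here
$$g_m=\tfrac12\big((\xi_m-\lambda_m)^2-\xi_m\big)+(\lambda_m-n\bar p)(\xi_m-\lambda_m).$$
Hence $\Lambda=n^2\bar p/2$ and $\sigma^2=\sum\sigma_m^2$, where $\sigma_m^2=n^2p_m^2/2+n^3p_m(p_m-\bar p)^2$. Theorem \ref{t1} takes the following form.

\begin{theorem}\label{t4}
Put $\delta=\sigma^{-2}+\max_m(p_m+\sigma_m^2/\sigma^2)$. There are constants $c,C$, depending only on $r$, such that $\nabla_r\le C\delta^{(r-2)/2}$ whenever $\delta\le c$.
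\end{theorem}

For $N$ equiprobable cells $\delta=2N/n^2+2/N$, and Pearson's statistic equals $N(2R+n)/n-n$. Its point probabilities therefore have expansions of every order as soon as $N\to\infty$ and $n^2/N\to\infty$, with no upper bound on $n$.

\medskip
\textbf{Example 5.1.2.} Now let the $p_m$ be fixed and let $f$ be any polynomial \eqref{poly}. Then $\ell$ does not tend to zero, but Lemma \ref{two} still applies.

\begin{theorem}\label{t5}
Let $n\to\infty$ through all integers. Then $R$ obeys the LLT if and only if there are infinitely many cells. In that case $\sigma^2\asymp n^{2d-1}$ and $\nabla_3\to0$.
\end{theorem}

\textbf{Proof.} Suppose there are infinitely many cells. Expansion in Charlier polynomials gives
$$f(\xi_m)-Ef(\xi_m)=(\xi_m-\lambda_m)\sum_j\frac{f_j\lambda_m^{j-1}}{(j-1)!}+\varepsilon_m,$$
where $\varepsilon_m$ is uncorrelated with $\xi_m$ and $E\varepsilon_m^2\le C(\lambda_m^2+\lambda_m^{2d-2})\le Cp_mn^{2d-2}$. Put $\tau'=n^{1/2}\tau$ and $t'=f_dn^{d-1/2}t/(d-1)!$. Uniformly in $m$,
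\begin{equation}\label{fixed}
q_m(\theta)=p_m\Big[(\tau'+p_m^{d-1}t')^2+O\Big(\frac{\tau'^2+t'^2}n\Big)\Big].
\end{equation}
The $p_m$ are not all equal, so $q$ tends to a positive definite form in $(\tau',t')$. In particular $\sigma^2\asymp n^{2d-1}$. For fixed $(\tau',t')$ the r.v.\ $\tau(\zeta-n)+t(U-\Lambda)$ differs by $o(1)$ in $L^2$ from
$$\sum_m\sqrt{p_m}\,(\tau'+p_m^{d-1}t')\frac{\xi_m-\lambda_m}{\sqrt{\lambda_m}} .$$
Each term is asymptotically normal, and the tails of the series are uniformly small in $L^2$. So $\sum Z_m$ tends in law to a standard normal vector.

Since $p_m\to0$, we can choose an infinite sequence of disjoint pairs of cells $(j,m)$ with $p_j\ne p_m$. By \eqref{fixed}, each pair satisfies $q_j+q_m\ge c_{jm}q$ for large $n$, with $c_{jm}>0$. By Lemma \ref{types}, each fixed cell is wide for large $n$, with constants that do not depend on the cell.

Let $\Psi_0$ be the product of $|\psi_j\psi_m|$ over the first $2s$ pairs. It is at most the average of $|\psi_j\psi_m|^{2s}$ over these pairs. So Lemma \ref{two} gives $B\sigma\int_\T\Psi_0\,d\theta\le C_1$ for large $n$, where $C_1$ depends on $f$ and $(p_m)$.

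Given $J$, choose $T$ so that $c_{jm}T\ge1$ for the next $J$ pairs. By Lemma \ref{one}(i), each of them has $|\psi_j\psi_m|\le e^{-c}$ on $\T\cap\{q\ge T\}$, where $c$ depends only on $f$. Thus
$$\limsup_{n\to\infty}B\sigma\int_{\T\cap\{q\ge T\}}|\Psi|\,d\theta\le C_1e^{-cJ}.$$
The ellipse $\{q\le T\}$ lies in $\T$ for large $n$, and on it we use the central limit theorem. Letting $J,T\to\infty$ we get
$$B\sigma P\{\zeta=n,\,U=k\}=\phi(0)\phi((k-\Lambda)/\sigma)+o(1)$$
uniformly in $k$. By Stirling's formula $BP\{\zeta=n\}\to\phi(0)$. Hence $\nabla_3\to0$.

Suppose now that there are $N<\infty$ cells and that \eqref{llt} holds. Then $\sum_k|P\{R=k+1\}-P\{R=k\}|\to0$. Fix a prime $\nu>d$. It follows that $Ee(R/\nu)\to0$. Averaging over a Poisson number of particles gives $Ee(U/\nu)\to0$.

But $f$ has period $\nu$ modulo $\nu$, and each $\xi_m$ is asymptotically uniform modulo $\nu$. Therefore
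$$Ee(U/\nu)\to\Big(\frac1\nu\sum_{x=0}^{\nu-1}e(f(x)/\nu)\Big)^N .$$
As $\nu$ is prime, a sum of $\nu$ roots of $z^\nu=1$ vanishes only if they are all distinct. Here $f(0)=f(1)=0$, so the limit is not zero. This is a contradiction.\qed

\subsection{Sampling without replacement and P\'olya urns}

Condition (LC) covers sampling without replacement from strata of arbitrary sizes when the sampling fraction $p$ is at most $1/2$. It also covers multicolour P\'olya urns with at least one initial ball of each colour and one ball added at each draw, including the Bose--Einstein scheme.

\medskip
\textbf{Example 5.2.1.} Take $N$ strata of a common size $\omega\ge2$, and let $R$ be the number of pairs. Replacing $\eta_m$ by $\omega-\eta_m$ changes $R$ by a constant, so every $p\in(0,1)$ is allowed. Here $\sigma^2=N\omega(\omega-1)p^2(1-p)^2/2$ and $\ell=2/N$. Theorem \ref{t1} gives
$$\nabla_r\le C\Big(\frac1N+\frac1{N\omega^2p^2(1-p)^2}\Big)^{(r-2)/2}$$
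whenever the expression in brackets is at most $c$. This removes the assumption that $\omega p(1-p)$ is bounded from Theorem 5.21 of Mirakhmedov (2026).

\subsection{Random forests}

Choose uniformly a labelled forest with $N$ given roots and $n$ other vertices, and let $\eta_m$ be the number of non-root vertices in tree $m$. By Kolchin (1986), condition (PW) holds with
$$w_k=\frac{(k+1)^ke^{-k-1}}{(k+1)!},\qquad\alpha=\frac12,\qquad w=\frac1{\sqrt{2\pi}} .$$
Here $\sum w_k=1$ and $h_1(x)=(2\pi x^3)^{-1/2}e^{-1/(2x)}$.

\medskip
\textbf{Example 5.3.1.} Let $R$ be the number of pairs. Then $K=\min(n^2/N,N^2/n)$, $N^{1/\alpha}=N^2$ and $\Omega=n-1$. Theorems \ref{t2} and \ref{t3} give the following.

\begin{theorem}\label{t6}
Let $N\to\infty$, $n^2/N\to\infty$ and $n/N^2\to x\in[0,\infty]$. Then $R$ obeys the LLT if and only if $n=o(N^4)$. More precisely:

(i) If $x=0$, then $\nabla_r=O\big((N/n^2+n/N^2)^{(r-2)/2}\big)$ for every $r\ge3$.

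(ii) If $0<x<\infty$, then $N^4P\{R=k\}=h(x,k/N^4)/h_1(x)+o(1)$ uniformly in $k$.

(iii) If $x=\infty$, then $(\binom n2-R)/(nN^2)$ converges in law to $X$. If also $n/N^4\to\kappa\in[0,\infty]$, then \eqref{defect} holds.
\end{theorem}

The change in the size of the largest tree at $n\asymp N^2$ is classical; see Pavlov (1977). The second threshold, $n\asymp N^4$, does not appear in the limit law of $R$.

\subsection{Random permutations}

Choose uniformly a permutation of degree $n$ with exactly $N$ cycles. List the cycles in random order, and let their lengths be $\eta_1+1,\dots,\eta_N+1$. Then the $\eta_m$ satisfy (PW) with $w_k=1/(k+1)$, $\alpha=0$ and $n-N$ particles.

\medskip
\textbf{Example 5.4.1.} Let $R=\sum f(\eta_m+1)$. After its linear term is removed, $f(x+1)$ is again of the form \eqref{poly}; see the remarks after \eqref{newton}. Below, $V$, $U$ and $\nabla_r$ refer to this polynomial, whose statistic differs from $R$ by an integer constant. For pairs the polynomial is unchanged.

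\begin{theorem}\label{t7}
(i) Let $R$ be the number of pairs. If $(n-N)^2/N\to\infty$ and $N/\ln n\to\infty$, then the normal LLT holds, and for every $r\ge3$
$$\nabla_r=O\bigg(\Big(\frac N{(n-N)^2}+\frac{\ln(en/N)}N\Big)^{(r-2)/2}\bigg).$$

(ii) Let $f$ be any polynomial \eqref{poly}, let $n\to\infty$ and $N/\ln n\to\vartheta\in(0,\infty)$. Let $(\upsilon_i)$ have the Poisson--Dirichlet law with parameter $\vartheta$. Then $Y_\vartheta=(f_d/d!)\sum\upsilon_i^d$ has a density, and
$$\sum_k\bigl|P\{R=k\}-P\{\lfloor n^dY_\vartheta\rfloor=k\}\bigr|\to0 .$$
The same holds for a permutation with the Ewens distribution of parameter $\vartheta$, and so for a uniform permutation with $\vartheta=1$.
\end{theorem}

\textbf{Proof.} Part (i) is Theorem \ref{t2}. We prove (ii).

Let $\Theta(n,N)$ be the proportion of permutations of degree $n$ that have $N$ cycles. By Hwang (1995), uniformly for $2\le N\le C\ln n$,
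\begin{equation}\label{stir}
\Theta(n,N)\sim\frac{(\ln n)^{N-1}}{n\,(N-1)!\;\Gamma(1+(N-1)/\ln n)} .
\end{equation}
The cycle through a given element has length $j$ with probability $\Theta(n-j,N-1)/(n\Theta(n,N))$. By \eqref{stir} this is asymptotic to $n^{-1}\vartheta(1-j/n)^{\vartheta-1}$, uniformly for $j/n$ bounded away from $1$. Given this cycle, the rest is a uniform permutation with $N-1$ cycles. By iteration the cycle lengths divided by $n$, in size-biased order, converge to the stick-breaking representation of $(\upsilon_i)$. Since $\sum\upsilon_i=1$, the r.v.\ $R/n^d$ converges in law to $Y_\vartheta$.

Take $L=n$ in \eqref{tilt}. Then $\mathcal Z=\ln n+O(1)\asymp N$, and \eqref{stir} gives
$$P\{\zeta=n-N\}=e^{-(n-N)/n}\mathcal Z^{-N}N!\,\Theta(n,N)\asymp1/n .$$
Fix $0<\delta<1$ and put $M=\lceil\delta n\rceil$. Let $\mathcal E$ be the event that at least $s$ of the $\xi_m$ are at least $M$. Infinitely many $\upsilon_i$ are positive, so
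$$\lim_{\delta\to0}\ \limsup_{n\to\infty}P\{\mathcal E^c\mid\zeta=n-N\}=0 .$$
Consider
$$\Psi_\delta(\theta)=E\big[e(\tau\zeta+tU);\,\mathcal E\big]=\sum_{j\ge s}\binom Nj(\psi^{(M)})^j(\psi-\psi^{(M)})^{N-j}.$$
We have $\binom Nj\le N^s\binom{N-s}{j-s}$ and $|\psi^{(M)}|\le P\{\xi\ge M\}\le C_\delta/N$. Hence
$$|\Psi_\delta|\le|N\psi^{(M)}|^s\big(|\psi|+2|\psi^{(M)}|\big)^{N-s}\le C_\delta|N\psi^{(M)}|^se^{-N(1-|\psi|)} .$$
The proof of \eqref{tail} did not depend on the choice of $L$, so $\int_\T|N\psi^{(M)}|^sd\theta\le C_\delta n^{-d-1}$.

Let $H$ run through the powers of $2$ in $[d+1,n]$. Since $\sum_{H>k}1/H\le2/(k+1)$, the law of $\xi$ contains all the uniform laws on $[0,H)$ at once, each with weight $c/N$. Lemma \ref{gap} gives
$$N(1-|\psi|)\ge c\sum_H\min(1,H^{2d}t^2).$$
Let $2\le T\le n/(d+1)$. If $|t|\ge(T/n)^d$, every $H\in[n/T,n]$ contributes $1$, so $e^{-N(1-|\psi|)}\le T^{-c}$. If $|t|<(T/n)^d$, then $|e(tj)-1|\le2\pi|j|(T/n)^d$. Thus, for every integer $j$,
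$$\int_\T|\Psi_\delta|\,|e(tj)-1|\,d\theta\le C_\delta n^{-d-1}\big(T^{-c}+T^d|j|n^{-d}\big).$$
This integral bounds the change in $P\{\zeta=n-N,\ U=k,\ \mathcal E\}$ when $k$ is replaced by $k+j$. Divide by $P\{\zeta=n-N\}$ and sum over the $O(n^d)$ values of $k$ for which either probability is non-zero. We get
$$\sum_k|P\{R=k+j\}-P\{R=k\}|\le2P\{\mathcal E^c\mid\zeta=n-N\}+C_\delta\big(T^{-c}+T^d|j|n^{-d}\big).$$

Choose first $\delta$ small, then $T$ large, then $\varepsilon$ small. For large $n$ the right side is then as small as we wish, uniformly in $|j|\le\varepsilon n^d$. The densities $y\mapsto n^dP\{R=\lfloor n^dy\rfloor\}$ have a common compact support, so by the Kolmogorov--Riesz criterion they form a relatively compact set in $L^1$. By the convergence in law, each limit point is a density of $Y_\vartheta$. This proves the assertion for a given $N$.

Under the Ewens distribution the number of cycles divided by $\ln n$ tends to $\vartheta$ in probability, and given this number the permutation is uniform. The last assertion follows by averaging over $N$.\qed

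\end{document}
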